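# Sharp Tracking Thresholds for Actor-Critic with Evolving Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for single-timescale actor-critic with an evolving reward bound the policy gradient. A softmax policy, however, has a small gradient near every deterministic policy, good or bad. We determine how fast the reward may evolve if the policy is to stay *optimal*. Consider the tabular algorithm with $A$ actions, discount factor $\gamma$ and Markovian sampling. If the reward moves by at most $v/(t\ln t)$ at step $t$, then almost surely the optimality gap is asymptotically at most

$$\frac{2v\ln(A-1)}{(1-\gamma)^2}.$$

This constant is exact when the entropy coefficient is $o(1/\ln t)$, and it does not depend on the step sizes. For $A\ge3$ the threshold for tracking is therefore $1/(t\ln t)$, even for rewards fixed in advance. For $A=2$ it is $1/t$. We also characterize when entropy annealing removes this obstruction: every reward that moves polynomially more slowly than the step size is tracked if and only if the entropy coefficient decays more slowly than $1/\ln t$.

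## 1 Introduction

Reinforcement learning algorithms are often trained on a reward that changes during training, through shaping terms, curricula or annealed regularizers. Hu, Chen and Huang (2025) modeled this practice by a single-timescale actor-critic algorithm whose reward is updated by an arbitrary oracle. Their bounds control the time-averaged squared policy gradient in terms of the reward's increments.

A small gradient does not show that the algorithm follows the reward. A policy that has committed to an outdated action has a very small gradient, which is why it is slow to leave that action. This suggests a different question about the same algorithm:

> *At what speed does an evolving reward leave the actor behind, and how much value is lost at that speed?*

We answer it for a tabular critic and a softmax actor. One might expect that a reward only needs to move more slowly than the step size, typically $1/\sqrt t$. The true threshold is $1/(t\ln t)$. An action that becomes attractive at step $t$ can be ignored until step $t^{A-1}$, which is a constant delay $\ln(A-1)$ on the clock $\ln\ln t$. In the worst case, the algorithm performs one round of value iteration per delay.

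Our contributions are as follows.

- **An exact tracking constant.** We prove an almost sure bound on the asymptotic actor and critic errors, allowing history-dependent rewards, and construct instances that approach it (Theorem 4.4).
- **Sharp thresholds.** Without substantial entropy regularization, the threshold is $1/(t\ln t)$ for three or more actions and $1/t$ for two (Theorem 4.6). A vanishing entropy coefficient $\alpha_t$ raises it to the exponent of the step size exactly when $\alpha_t\ln t\to\infty$ (Theorem 4.7).
- **A monotonicity principle for the sampled critic.** Late in training, the critic can lose no more value than the reward's movement accounts for (Theorem B.1). This holds over arbitrarily long intervals of bounded reward variation, even when the squared step sizes are not summable.

## 2 Related Work

**Actor-critic with static and evolving rewards.** Global convergence of single-loop actor-critic for a static reward is studied by Kumar et al. (2024) and Hamza and Chen (2026). The closest work is Hu et al. (2025), whose algorithm we analyze. Their gradient bound involves the mean squared increment $F_T$ of the reward parameter. Their proof treats $\sum_{t=T/2}^{T-1}\eta_t^{-2}$ as bounded, whereas it has order $T^2$. Correcting this step replaces their term $\sqrt{F_T/T}$ by $\sqrt{TF_T}$. We use none of their bounds.

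Dynamic regret bounds are known for other policy optimization methods. Jali et al. (2025) analyze a natural actor-critic with restarts, and Wang et al. (2026) schedule the entropy weight of a mirror descent method. To our knowledge, no earlier work identifies the speed at which the plain softmax actor-critic stops tracking the optimum.

**Slow unlearning in softmax policy gradient.** Exact softmax policy gradient converges for a static reward (Agarwal et al., 2021; Mei et al., 2020). Laroche and Tachet des Combes (2022) show with two actions that unlearning takes at least as long as learning. Li et al. (2021) show that delays can compound along a chain of states, and our lower bound uses this idea. Lattimore (2026) bounds logits from below in a bandit diffusion, using their conserved sum and the potential $e^{-\theta(a)}$. We use both devices.

**Techniques.** We rely on the ODE method and on the Lyapunov argument for a small set of critical values (Benaïm, 1999). Markovian noise is handled by the Poisson equation (Benveniste et al., 1990). The preservation of a nonnegative Bellman residual goes back to asynchronous policy iteration (Williams and Baird, 1993). The scale $1/\ln t$ is familiar from simulated annealing (Hajek, 1988).

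## 3 Preliminaries

### 3.1 Markov Decision Process

The MDP has $S$ states, $A\ge2$ actions, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Unmarked norms are sup norms, and vector inequalities are coordinatewise.

For a reward $r$, let $V^\pi_r$ be the value function of policy $\pi$, and let $V_r^*$ and $Q^*_r$ be the optimal value functions. All three are $H$-Lipschitz in $r$. The discounted visitation distribution is $\nu_\pi^\top=(1-\gamma)\rho^\top(I-\gamma P_\pi)^{-1}$.

### 3.2 Actor-Critic Method

The actor is $\pi_t(a|s)\propto e^{\theta_t(s,a)}$. The critic is a table $\omega_t\in\mathbb R^S$, kept in the Euclidean ball of radius $C_\omega$ by a projection. The actor's step size is

$$\eta_t=c_\theta t^{-p},\qquad c_\theta>0,\quad p\in[1/2,1),$$

and the critic's is $\beta\eta_t$ for a constant $\beta$.

### 3.3 Actor-Critic with Evolving Reward

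At step $t$ the algorithm uses a base reward $r_t$ and an entropy coefficient $\alpha_t\ge0$.

> **Algorithm 1.** Start from any $s_1,\theta_1,r_1$ and any $\omega_1$ in the ball. For $t=1,2,\dots$:
>
> 1. Sample $a_t\sim\pi_t(\cdot|s_t)$, $s_t'\sim P(\cdot|s_t,a_t)$ and $s_{t+1}\sim\gamma P(\cdot|s_t,a_t)+(1-\gamma)\rho$.
> 2. Set $\delta_t=r_t(s_t,a_t)-\alpha_t\ln\pi_t(a_t|s_t)+\gamma\omega_t(s_t')-\omega_t(s_t)$.
> 3. Set $\theta_{t+1}=\theta_t+\eta_t\delta_t\nabla_\theta\ln\pi_t(a_t|s_t)$.
> 4. Set $\omega_{t+1}=\mathrm{Proj}_{C_\omega}(\omega_t+\beta\eta_t\delta_t\mathbf e_{s_t})$.
> 5. An oracle chooses $r_{t+1}$, possibly using the whole history.

For $p=1/2$ this is Algorithm 1 of Hu et al. (2025) with indicator features and a softmax policy.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1 (Exploration).** There is $\underline\nu>0$ with $\nu_\pi(s)\ge\underline\nu$ for all $\pi$ and $s$.

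This holds whenever $\rho$ has full support. For indicator features it follows from the exploration assumption of Hu et al. (2025), because the diagonal entries of their TD matrix are at most $\nu_\pi(s)$. No lower bound on action probabilities is assumed.

**Assumption 4.2 (Reward bound and tuning).** For a constant $R>0$ we have $\|r_t\|\le R$, $\ \beta>RH^3/\underline\nu^2$ and $C_\omega>\sqrt S\,RH$.

As in that work, the ratio of the actor's step size to the critic's is a sufficiently small constant.

**Assumption 4.3 (Evolution of the reward).** The sequence $\alpha_t$ is deterministic, nonincreasing and tends to zero. Almost surely there is a sequence $\bar r_t$, called the *trend*, with

$$\|r_t-\bar r_t\|\to0,\qquad \Delta_t:=\|\bar r_{t+1}-\bar r_t\|=o(\eta_t).$$

The choices $\alpha_t\equiv0$ and $\bar r_t=r_t$ are allowed. The trend need not be known or adapted.

### 4.2 Main Results

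We use three quantities.

- **Actor error:** $E_t^\theta=\rho^\top(V^*_{r_t}-V^{\pi_t}_{r_t})$.
- **Critic error:** $E^\omega_t=\|\omega_t-V^*_{r_t}\|$.
- **Reward speed:** $v=\limsup_t\Delta_t\,t\ln t$.

We say that the algorithm *tracks* the reward if both errors tend to zero almost surely. Using entropy-regularized values instead would change them by at most $H\alpha_t\ln A\to0$.

**Theorem 4.4.**

**(a)** Under Assumptions 4.1–4.3, if $v<\infty$, then almost surely

$$\limsup_{t\to\infty}\max\{E^\theta_t,E^\omega_t\}\le\frac{2v\ln(A-1)}{(1-\gamma)^2}.$$

**(b)** Fix $A\ge3$, $\gamma\in(0,1)$, $v,\varepsilon>0$ and a nonincreasing schedule with $\alpha_t\ln t\to0$. There are an MDP with fully supported $\rho$ and a bounded reward oracle of speed at most $v$ with the following property. For every initialization and every tuning allowed by Assumption 4.2, almost surely

$$\limsup_{t\to\infty}E^\theta_t\ge\frac{2v\ln(A-1)}{(1-\gamma)^2}-\varepsilon.$$

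**(c)** Suppose the reward must be a deterministic sequence with $\|r_{t+1}-r_t\|\le v/(t\ln t)$ for all $t\ge2$. Then (b) holds with $\ln(A/2)$ in place of $\ln(A-1)$. It holds unchanged if also $\alpha_t\ge t^{-o(1)}$, for example if $\alpha_t=\ln^{-2}(t+1)$.

**Interpretation of Theorem 4.4.**

- **Below the threshold.** Increments of size $o(1/(t\ln t))$ are always tracked. Such rewards can have infinite total variation and can change the optimal policy infinitely often.
- **At the threshold.** For $A\ge3$, every $v>0$ can cause a recurring loss. With $\alpha_t\equiv0$, the example in (c) has $F_T=O((T\ln T)^{-2})$. The reward terms in the gradient bound of Hu et al. (2025) are negligible at this speed, in either form of that bound.
- **Dependence on the instance.** The constant does not involve $S$, $\underline\nu$, $c_\theta$, $\beta$ or $p$. In (b), the number of states and the reward bound grow as $\varepsilon\to0$, but two states already give a positive loss.

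Taking a constant trend gives a consequence for learned rewards.

**Corollary 4.5.** Under Assumptions 4.1 and 4.2, with $\alpha_t\downarrow0$ deterministic, the algorithm tracks every reward that converges almost surely. No rate of convergence or bound on the increments is needed.

For two actions the constant in Theorem 4.4 vanishes, and the threshold moves.

**Theorem 4.6 (Two actions).** Let $A=2$. Under Assumptions 4.1–4.3, every reward with $\Delta_t=o(1/t)$ is tracked. If $\alpha_t\ln t\to0$, then for every $c>0$ some deterministic reward with increments at most $c/t$ is not tracked.

**Theorem 4.7 (Entropy annealing).** Fix a deterministic schedule $\alpha_t\downarrow0$. The following are equivalent.

1. In every instance satisfying Assumptions 4.1–4.3, every reward with $\Delta_t=O(t^{-p'})$ for some $p'>p$ is tracked.
2. $\alpha_t\ln t\to\infty$.

No such schedule tracks all bounded rewards with increments $O(t^{-p})$.

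For $p=1/2$, the thresholds are as follows.

| Entropy coefficient | $A=2$ | $A\ge3$ |
|---|---|---|
| $\alpha_t\ln t\to0$ | $1/t$ | $1/(t\ln t)$ |
| $\alpha_t\ln t\to\infty$, $\ \alpha_t\to0$ | $t^{-1/2-o(1)}$ | $t^{-1/2-o(1)}$ |

### 4.3 Proof Sketch of the Main Theorem

Let $\tau_t=2+\sum_{i<t}\eta_i\asymp t^{1-p}$ be the algorithm's clock. Full proofs are in the appendices.

**Step 1: Bounding the Critic's Losses.** On bounded intervals of the clock, the iterates follow an ODE. Along each limiting solution, the critic is nondecreasing in every coordinate. This does not yet exclude a slow decline over the much longer interval from $t$ to $t^{A-1}$. However, the critic can stall only near the value function of a deterministic policy. There are finitely many of these, and a level-crossing argument rules out the decline.

**Step 2: Bounding the Recovery Time.** Put $U_t=\max_s\sum_ae^{-\theta_t(s,a)}$. An action can keep a fixed positive advantage for at most $O(U_t^A)$ units of the clock. We always have $U_t^A=O(\tau_t^{A-1})$. Slow annealing improves this to $t^{o(1)}$.

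**Step 3: Solving the Delayed Bellman Inequality.** Let $G$ be the asymptotic shortfall of the critic, and let $D$ be the reward's movement during one recovery time. Steps 1 and 2 give $G\le\gamma G+2HD$. At speed $v$ we have $D\le v\ln(A-1)$.

**Step 4: Attaining the Bound.** We make one action the worst while the other $A-1$ actions have equal rewards. We then separate those actions, which suppresses the first even after it has become the best. A chain of such states, each released when the previous one is about to recover, realizes the inequality of Step 3.

## 5 Conclusion

For the tabular softmax actor-critic, staying optimal requires a far slower reward than the step size suggests. We found the threshold, the exact worst-case loss at that threshold, and the annealing schedules that remove the obstruction.

The results are asymptotic and do not cover function approximation. Two constants also remain undetermined. With no entropy term and a reward fixed in advance, we locate the logarithmic factor only between $\ln(A/2)$ and $\ln(A-1)$. At the critical schedule $\alpha_t\asymp1/\ln t$, we do not identify the threshold exponent.

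## Appendix A. Preliminary Lemmas

All statements hold almost surely, and "for large $t$" means from a finite random time on. The letters $c,C$ denote positive constants that do not depend on time. Let $\mathcal F_t$ be the history just before $a_t$ is drawn, including $r_t$, and let $\mathbb E_t$ be the corresponding conditional expectation.

The update preserves $\sum_a\theta_t(s,a)$. Shifting the initial logits does not change the policies, so we take this sum to be zero. Define

$$\chi_t(s)=\mathbf 1\{s_t=s\},\qquad b_t(s,a)=-\alpha_t\ln\pi_t(a|s),$$

$$q_t=r_t+\gamma P\omega_t,\qquad \bar q_t(s)=\sum_a\pi_t(a|s)q_t(s,a),\qquad \tilde q_t=q_t+b_t.$$

Note that $b_t\ge0$ and $\sum_a\pi_t(a|s)b_t(s,a)\le\alpha_t\ln A$. The actor update is $\theta_{t+1}=\theta_t+\eta_tX_t$, where

$$X_t(s,a)=\chi_t(s)\,\delta_t\,\big(\mathbf 1\{a_t=a\}-\pi_t(a|s)\big).$$

Its conditional mean is $\mathbb E_tX_t(s,a)=\chi_t(s)g_t(s,a)$, with

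$$g_t(s,a)=\pi_t(a|s)\sum_{a'}\pi_t(a'|s)\big(\tilde q_t(s,a)-\tilde q_t(s,a')\big).\tag{1}$$

The following lemmas are proved in Appendix D. The first three do not use the trend.

**Lemma A.1 (Noise).** Let $Y_t$ be integrable and $\mathcal F_{t+1}$-measurable, and let $m_t\ge0$ be $\mathcal F_t$-measurable. Suppose that $\mathbb E_t[Y_t^2e^{|Y_t|}]\le Cm_t$ for large $t$, with $C$ deterministic.

(a) For every $\zeta>0$, large $t$ and all $u\ge t$,

$$\Big|\sum_{i=t}^{u-1}\eta_i(Y_i-\mathbb E_iY_i)\Big|\le\zeta\Big(1+\sum_{i=t}^{u-1}\eta_im_i\Big).$$

(b) If $m_t\equiv1$, then $\sum_{i<t}\eta_i(Y_i-\mathbb E_iY_i)=o(\ln t)$.

**Lemma A.2 (Depth of the logits).** There is a deterministic $K$ such that, for large $t$ and all $(s,a)$,

$$-\theta_t(s,a)\le\min\Big\{\frac{A-1}{A}\ln\tau_t+K,\ \frac K{\alpha_t}\Big\},$$

where $K/0=\infty$. Hence $\|\theta_t\|$ and $\|\ln\pi_t\|$ are $O(\ln t)$. Moreover, for large $t$, a deterministic constant $K'$ bounds $\|b_t\|$, $\|\tilde q_t\|$ and every possible value of $|\delta_t|$.

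**Lemma A.3 (Markovian sampling).** For every $\zeta>0$, large $t$, all $u\ge t$ and all $s$,

$$\Big|\sum_{i=t}^{u-1}\eta_i\big(\chi_i(s)-\nu_{\pi_i}(s)\big)\Big|\le\zeta(1+\tau_u-\tau_t).$$

**Lemma A.4 (Limit dynamics).** Interpolate $(\pi_t,\omega_t)$ linearly in the clock $\tau$. Every sequence $t_n\to\infty$ has a subsequence along which $r_{t_n}\to r$ and the paths shifted by $\tau_{t_n}$ converge locally uniformly on $\mathbb R$. The limit satisfies $\|\omega\|\le RH$ and

$$\dot\omega(s)=\beta\nu_\pi(s)\big(\bar q(s)-\omega(s)\big),\qquad \dot\pi_s=\nu_\pi(s)\,\Sigma_s^2\,q_s.\tag{2}$$

Here $q=r+\gamma P\omega$, $\ q_s=q(s,\cdot)$, $\ \pi_s=\pi(\cdot|s)$, $\ \bar q(s)=\pi_s^\top q_s$ and $\Sigma_s=\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$.

**Lemma A.5 (Local monotonicity).** Let $t[L]$ be the first $u$ with $\tau_u\ge\tau_t+L$.

1. $\omega_t\le\bar q_t+o(1)$ and $\omega_t\le V^{\pi_t}_{r_t}+o(1)$.
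2. $\omega_u\ge\omega_t-o(1)$, uniformly over $t\le u\le t[1]$.
3. For every $\epsilon>0$ there is $\kappa>0$ such that the following holds for large $t$. If $\|\omega_t-V^\sigma_{\bar r_t}\|>\epsilon$ for every deterministic policy $\sigma$, then $\sum_s(\omega_{t[1]}-\omega_t)(s)\ge\kappa$.
4. For every $\epsilon>0$ there is $L$ such that $\omega_{t[L]}\ge\bar q_t-\epsilon$ for large $t$.

## Appendix B. Proof of Main Theorem

### B.1 Step 1: Bounding the Critic's Losses

Write $\Lambda(t,u)=\sum_{i=t}^{u-1}\Delta_i$.

**Theorem B.1.** For every $D,\epsilon>0$, large $t$ and all $u\ge t$ with $\Lambda(t,u)\le D$,

$$\omega_u\ge\omega_t-H\Lambda(t,u)-\epsilon.$$

*Proof.* We start with a deterministic fact. Let $x_0,\dots,x_n$ be real numbers with $x_{j+1}\ge x_j-\zeta$, and let $N$ nondecreasing sequences $(f^\sigma_j)_j$ be given. Suppose that every $j$ with $x_{j+1}<x_j$, apart from at most $M$ exceptions, satisfies $|x_j-f_j^\sigma|\le d$ for some $\sigma$. Then

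$$x_0-x_n\le N(2d+\zeta)+M\zeta.\tag{3}$$

To see this, assign each level $y\in(x_n,x_0]$ to the first $j$ with $x_{j+1}<y$, so that $x_j-\zeta<y\le x_j$. The exceptional indices receive levels of total length at most $M\zeta$. If levels $y>y'$ are assigned to indices with the same $\sigma$, then these indices satisfy $j\le j'$, and

$$y'\ge f^\sigma_{j'}-d-\zeta\ge f_j^\sigma-d-\zeta\ge y-2d-\zeta.$$

So each $\sigma$ receives levels of total length at most $2d+\zeta$. This proves (3).

Now set $t_0=t$ and $t_{j+1}=t_j[1]$, and choose $n$ with $t_n\le u<t_{n+1}$. For each of the $N=A^S$ deterministic policies $\sigma$, put

$$z_j=\omega_{t_j}+H\Lambda(t,t_j),\qquad f_j^\sigma=V^\sigma_{\bar r_{t_j}}+H\Lambda(t,t_j).$$

Each $f^\sigma$ is coordinatewise nondecreasing. By Lemma A.5(2), $z_{j+1}\ge z_j-\zeta$, where $\zeta\to0$ as $t\to\infty$. Call $j<n$ *$d$-far* if $\|z_j-f^\sigma_j\|>d$ for all $\sigma$. Put $d=\epsilon/(4N)$, and let $\kappa$ be given by Lemma A.5(3) for this $d$.

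We first bound the number of $d$-far indices. Let $x_j=\sum_sz_j(s)$ and $d'=\kappa/(8NS)$. For large $t$, Lemma A.5(3) shows that $x$ increases at every $d'$-far index. So (3) applies on every subinterval with no exceptions, and $x$ never falls by more than $NS(2d'+\zeta)\le\kappa/2$.

At each $d$-far index, $x$ gains at least $\kappa$. It therefore gains at least $\kappa/2$ from one such index to the next. Since $x$ stays in an interval of length $S(2C_\omega+HD)$, the number of $d$-far indices is at most some $M$ independent of $t$ and $u$.

Applying (3) to each coordinate now gives $z_n\ge z_0-\epsilon/2-(N+M)\zeta$. The remaining interval $[t_n,u]$ costs at most another $\zeta$. Taking $t$ large finishes the proof. ∎

### B.2 Step 2: Bounding the Recovery Time

Recall that $U_t=\max_s\sum_ae^{-\theta_t(s,a)}\ge1$.

**Theorem B.2.** For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for large $t$, all $u>t$ and all $(s,a)$. If $q_i(s,a)\ge\bar q_i(s)+\epsilon$ for $t\le i<u$, then

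$$\tau_u-\tau_t\le C_\epsilon U_t^A.$$

*Proof.* It suffices to treat rational $\epsilon$. Fix $(s,a)$ and omit $s$ from the notation. Let $M=2(2AK'+3)/\epsilon$ and $M_j=1+M\mathbf 1\{j=a\}$. Define

$$Z_i=\sum_je^{\theta_i(j)},\qquad \Phi_i=\sum_jM_je^{-\theta_i(j)},\qquad w_i(j)=\frac{M_je^{-\theta_i(j)}}{\Phi_i},\qquad m_i=\frac{\chi_i}{Z_i\Phi_i}.$$

Then $w_i$ is a probability vector and $\chi_iw_i(j)\pi_i(j)=M_jm_i$. Since $\ln x\le x-1$,

$$\ln\Phi_{i+1}-\ln\Phi_i\le\eta_iY_i,\qquad Y_i=\frac1{\eta_i}\sum_jw_i(j)\big(e^{-\eta_iX_i(j)}-1\big).$$

For large $i$ we have $|X_i(j)|\le K'$ and $\mathbb E_i|X_i(j)|\le2K'\chi_i\pi_i(j)$. So $Y_i$ is bounded and $\mathbb E_iY_i^2\le Cm_i$, and Lemma A.1 applies. By (1),

$$\mathbb E_iY_i=m_i\Big(-\sum_jM_j\big(\tilde q_i(j)-\pi_i^\top\tilde q_i\big)+O(\eta_i)\Big).$$

Each difference in the sum is at least $-2K'$. On $[t,u)$, the difference for $j=a$ is at least $\epsilon-\alpha_i\ln A\ge\epsilon/2$. Hence $\mathbb E_iY_i\le-2m_i$ there. Lemma A.1(a) with $\zeta=1$ gives

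$$\Phi_k\le e\,\Phi_t\,e^{-\mu_k},\qquad \mu_k=\sum_{i=t}^{k-1}\eta_im_i,\qquad t\le k\le u.$$

The logits sum to zero, so $e^{\theta_k(j)}=\prod_{j'\ne j}e^{-\theta_k(j')}$ and $Z_k\le A\Phi_k^{A-1}$. Also $\mu_{k+1}-\mu_k\le\eta_k\le1$. Therefore

$$\sum_{k=t}^{u-1}\eta_k\chi_k=\sum_kZ_k\Phi_k(\mu_{k+1}-\mu_k)\le A(e\Phi_t)^A\sum_ke^{-A\mu_k}(\mu_{k+1}-\mu_k)\le(e^2\Phi_t)^A.$$

By Lemma A.3, the left side is at least $\underline\nu(\tau_u-\tau_t)/2-1$. Since $\Phi_t\le(M+1)U_t$, the claim follows. ∎

### B.3 Step 3: Solving the Delayed Bellman Inequality

**Theorem B.3.** For each $t$ choose a time $t^-\le t$, possibly depending on the whole sample path. Suppose that $t^-\to\infty$ and $(\tau_t-\tau_{t^-})/U_{t^-}^A\to\infty$. Then

$$\limsup_t\max\{E^\theta_t,E^\omega_t\}\le2H^2D,\qquad D=\limsup_t\Lambda(t^-,t).$$

*Proof.* Assume $D<\infty$, and put $G=\limsup_t\max_s(V^*_{\bar r_t}-\omega_t)(s)$. Fix $\epsilon>0$ and take $L$ from Lemma A.5(4).

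For large $t$ and any $(s,a)$, Theorem B.2 provides $i\ge t^-$ with $i[L]\le t$ and $\bar q_i(s)>q_i(s,a)-\epsilon$. Apply Lemma A.5(4) at $i$, and then Theorem B.1 from $i[L]$ to $t$. This gives

$$\omega_t(s)\ge q_i(s,a)-HD-3\epsilon-o(1).$$

By the definition of $G$ and the Lipschitz continuity of $Q^*$,

$$q_i(s,a)\ge Q^*_{\bar r_i}(s,a)-\gamma G-o(1)\ge Q^*_{\bar r_t}(s,a)-HD-\gamma G-o(1).$$

Maximizing over $a$ and letting $\epsilon\to0$ yields $G\le\gamma G+2HD$, so $G\le2H^2D$. By Lemma A.5(1), $\omega_t-o(1)\le V^{\pi_t}_{r_t}\le V^*_{r_t}$. Both errors are therefore at most $G+o(1)$. ∎

**Proof of Theorem 4.4(a).** Lemma A.2 gives $U_t^A\le C\tau_t^{A-1}$. Let $t^-$ be the last time with $\tau_{t^-}^{A-1}\le\tau_t/\ln\tau_t$. This choice satisfies the hypotheses of Theorem B.3, and $\ln t/\ln t^-\to A-1$. Hence

$$\Lambda(t^-,t)\le(v+o(1))\sum_{i=t^-}^{t-1}\frac1{i\ln i}\longrightarrow v\ln(A-1).\qquad∎$$

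### B.4 Step 4: Attaining the Bound

Let $A\ge3$ and $\ell_t=\ln\tau_t\sim(1-p)\ln t$. In the next two lemmas we fix a state and omit it from the notation, along with the time index where convenient. Write $\langle f\rangle_t^u=\sum_{i=t}^{u-1}\eta_i\chi_if_i$. Lemmas A.1(b) and A.2 give

$$\theta_u(a)-\theta_t(a)=\langle g(a)\rangle_t^u+o(\ell_u),\qquad\|\theta_u\|=O(\ell_u),\tag{4}$$

uniformly over $t\le u$. Both lemmas concern a sequence of time intervals tending to infinity on a fixed sample path.

**Lemma B.4 (Suppressing an action).** Let $t_0\le T\le T'$ and $\ell=\ell_T$, with $\ell_{t_0}=o(\ell)$ and $\ell_{T'}=O(\ell)$. Fix $\epsilon>0$. Suppose that on $[t_0,T']$, for all $j\ge2$,

$$\tilde q_t(1)\le\tilde q_t(j)-\epsilon,\qquad \tilde q_t(j)=c_t-\alpha_t'\theta_t(j)+\xi_t\mathbf 1\{j=2\}.$$

Here $c_t$ is real, $\alpha'_t,\xi_t\ge0$, and $\xi_t=0$ for $t\le T$. Then

$$\theta_{T'}(1)\le-(\kappa-o(1))\ell,\qquad\theta_{T'}(2)\ge-o(\ell),\tag{5}$$

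with $\kappa=1/2$. If $\alpha'_t\ge t^{-o(1)}$, then (5) holds with $\kappa=(A-1)/A$.

*Proof.* By (1), $g(1)\le-\epsilon\pi(1)(1-\pi(1))$. So by (4), $\theta(1)$ is nonincreasing up to $o(\ell)$, it stays below $o(\ell)$, and

$$\big\langle\pi(1)(1-\pi(1))\big\rangle_{t_0}^T=O(\ell).\tag{6}$$

Let $\pi'$ be $\pi$ conditioned on $\{2,\dots,A\}$, and put $\bar\theta=\sum_{j\ge2}\pi'(j)\theta(j)$. Larger logits receive larger weights, so $\bar\theta\ge-\theta(1)/(A-1)\ge-o(\ell)$. On $[t_0,T]$, for $j\ge2$,

$$g(j)=\pi(j)\Big[\pi(1)\big(\tilde q(j)-\tilde q(1)\big)+\alpha'(1-\pi(1))\big(\bar\theta-\theta(j)\big)\Big].\tag{7}$$

For $j=2$, the right side remains a lower bound on $g(2)$ until $T'$. Thus $g(j)\ge0$ whenever $\theta(j)$ lies below a level $-o(\ell)$. Apply (4) from the last time $\theta(j)$ was above this level. We obtain $\theta(j)\ge-o(\ell)$ on $[t_0,T]$, and $\theta(2)\ge-o(\ell)$ on $[t_0,T']$. In particular, $1-\pi(1)\ge e^{-o(\ell)}$.

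It remains to bound $\theta_T(1)$. Suppose that $\theta_T(1)\ge-k\ell$ along a subsequence, with $0<k<\kappa$. Then throughout $[T/2,T]$,

$$\theta(1)\ge-k\ell-o(\ell),\qquad\max_j\theta(j)\le k\ell+o(\ell),$$

where the second bound uses the zero sum. Hence $\pi(1)\ge e^{-2k\ell-o(\ell)}$. Lemma A.3 gives $\langle1\rangle_{T/2}^T\ge ce^\ell$, which contradicts (6) if $k<1/2$.

Now suppose $\alpha'_t\ge t^{-o(1)}$, and let $\Psi=\ln\sum_{j\ge2}e^{\theta(j)}=O(\ell)$. Taylor's formula, Lemma A.1(b) and $\sum_{i=T/2}^T\eta_i^2=O(1)$ give

$$\Psi_T-\Psi_{T/2}=\Big\langle\sum_{j\ge2}\pi'(j)g(j)\Big\rangle_{T/2}^T+o(\ell).$$

By (7), the expression in brackets is at most $C\pi(1)(1-\pi(1))-\alpha'(1-\pi(1))^2\Gamma$, where

$$\Gamma=\sum_{2\le i<j}\pi'(i)\pi'(j)\big(\pi'(i)-\pi'(j)\big)\big(\theta(i)-\theta(j)\big).$$

Every term of $\Gamma$ is nonnegative. Together with (6), this shows

$$\big\langle\alpha'(1-\pi(1))^2\Gamma+\pi(1)(1-\pi(1))\big\rangle_{T/2}^T=O(\ell).\tag{8}$$

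At each time, one of two cases occurs.

- The logits $\theta(2),\dots,\theta(A)$ have range at least $1$. The extreme pair gives $\Gamma\ge c\min_j\pi'(j)\ge e^{-k\ell-o(\ell)}$.
- Their range is less than $1$. Then each is at most $1-\theta(1)/(A-1)$, so $\pi(1)\ge e^{-kA\ell/(A-1)-o(\ell)}$.

In both cases the expression in brackets in (8) is at least $e^{-kA\ell/(A-1)-o(\ell)}$. This contradicts (8) when $k<(A-1)/A$. ∎

**Lemma B.5 (Delaying its return).** Suppose (5) holds, and let $T''\ge T'$ satisfy $\ell_{T''}\le\lambda\ell$ for a fixed $\lambda<A\kappa$. Suppose also that, for a fixed $\epsilon>0$, we have $\tilde q(2)\ge\tilde q(j)+\epsilon$ for all $j\ge3$ on $[T',T'']$. Then $\pi(1)=o(1)$ uniformly on $[T',T'']$.

*Proof.* Let $u$ be the last time in $[T',T'']$ with $\langle\pi(1)\rangle_{T'}^u\le1$, and put $\varrho=\sum_{j\ge3}\pi(j)$. By (1),

$$|g(1)|\le C\pi(1),\qquad g(2)\ge\epsilon\pi(2)\varrho-C\pi(1).$$

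By (4), both bounds in (5) persist on $[T',u]$, and $\langle\pi(2)\varrho\rangle_{T'}^u=O(\ell)$. In particular, $\pi(1)\le\pi(2)e^{-(\kappa-o(1))\ell}$ on this interval.

At times with $\pi(2)\le1/2$ we have $\varrho\ge1/4$. These times contribute at most $O(\ell)e^{-(\kappa-o(1))\ell}=o(1)$ to $\langle\pi(1)\rangle_{T'}^u$.

At the other times, the zero sum of the logits gives

$$\pi(1)^{A-1}=e^{A\theta(1)}\prod_{j\ge2}\pi(j)\le e^{A\theta(1)}\big(2\pi(2)\varrho\big)^{A-2}.$$

By Hölder's inequality, these times contribute at most

$$e^{-(A\kappa-o(1))\ell/(A-1)}\ O(\ell)^{(A-2)/(A-1)}\ \tau_{T''}^{1/(A-1)}=o(1).$$

So $\langle\pi(1)\rangle_{T'}^u=o(1)$. One further step adds only $o(1)$, which forces $u=T''$. ∎

**Proof of Theorem 4.4(b) and (c).**

*The instance.* Set $\kappa=1/2$ for the first claim of (c), and $\kappa=(A-1)/A$ otherwise. Fix $N\ge1$ and $0<L<\ln(A\kappa)$. Choose $\epsilon\in(0,1)$ with $h:=\epsilon/(2v)<L$.

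The states are $0,\dots,N$, and state $0$ is absorbing. At state $k\ge1$, action $1$ leads to $k-1$ and all other actions lead to $0$. Let $\rho$ have full support, with $\rho(N)=1-\epsilon$.

Put $x_k=(k-1)(L-h)$ and $x_*=x_N+L$. For $x\in[0,x_*]$, define $f_x(0,\cdot)=0$ and, for $k\ge1$,

$$f_x(k,a)=\begin{cases}-3\epsilon+2v(x-x_k)^+,&a=1,\\ -\epsilon+\min\{\epsilon,\,2v(x-x_k)^+\},&a=2,\\ -\epsilon,&a\ge3.\end{cases}$$

The trend is $\bar r_t=f_{x(t)}-v\,x(t)$, with $x(t)$ defined as follows. For each large integer $n$, starting when $\ln\ln t=n^2$, it rises from $0$ to $x_*$ and returns to $0$, at unit speed in $\ln\ln t$. At all other times it is zero. Every entry of $f_x-vx$ is $v$-Lipschitz in $x$, so $\Delta_t\le v/(t\ln t)$.

For (c), take $r_t=\bar r_t$ and $\alpha_t'=\alpha_t$. For (b), take

$$r_t(s,a)=\bar r_t(s,a)+\min\Big\{1,\ \frac{-\ln\pi_t(a|s)}{\ln^2(t+1)}\Big\},\qquad\alpha'_t=\alpha_t+\ln^{-2}(t+1).$$

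By Lemma A.2 the added term tends to zero, so its cap is eventually inactive. In both cases, for large $t$,

$$\tilde q_t=\bar r_t+\gamma P\omega_t-\alpha_t'\ln\pi_t,\qquad\alpha'_t\|\ln\pi_t\|\to0.$$

*The induction.* Let $\omega^\circ_t=-Hvx(t)$, the value of state $0$ under the trend. At that state, (2) has a unique solution bounded on $\mathbb R$, namely the constant one. Hence $\omega_t(0)=\omega_t^\circ+o(1)$. For $k\ge1$ and $j\ge2$, it follows that

$$\begin{aligned}\tilde q_t(k,j)&=\omega^\circ_t+f_{x(t)}(k,j)+o(1),\\ \tilde q_t(k,1)&=\omega_t^\circ+f_{x(t)}(k,1)+\gamma\big(\omega_t(k-1)-\omega^\circ_t\big)+o(1).\end{aligned}\tag{9}$$

The same estimates hold for $q_t$.

In round $n$, let $T(x)$ be the last $t$ with $\ln\ln t\le n^2+x$, and put $t_0=T(-n)$. Then $\ell_{t_0}=o(\ell_{T(0)})$, and for large $n$ the previous round ends before $t_0$. We prove by induction on $k$ that, as $n\to\infty$,

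$$\omega_t(k-1)\le\omega^\circ_t+o(1)\quad\text{uniformly on }[t_0,T(x_k+h)].\tag{10}$$

The case $k=1$ was just shown. Assume (10), and set $T=T(x_k)$, $T'=T(x_k+h)$ and $T''=T(x_k+L)$.

Until $T'$ we have $f_{x(t)}(k,1)\le-2\epsilon$. By (9), action $1$ is therefore worse than every other action at state $k$ by at least $\epsilon/2$. Those other actions have the same successor, so their values have exactly the form required in Lemma B.4. That lemma gives (5).

On $[T',T'']$, action $2$ exceeds each action $j\ge3$ by at least $\epsilon/2$. Also $\ell_{T''}/\ell_T\to e^L<A\kappa$. Lemma B.5 gives

$$\pi_t(1|k)=o(1)\quad\text{on }[T',T''].\tag{11}$$

By (9)–(11), $\bar q_t(k)\le\omega_t^\circ+o(1)$ on all of $[t_0,T'']$. For $k<N$ we have $x_{k+1}+h=x_k+L$, so Lemma A.5(1) yields (10) for $k+1$.

*The loss.* At $t=T(x_*)$, (11) with $k=N$ gives $V^{\pi_t}_{r_t}(N)\le\omega^\circ_t+o(1)$. Comparing with the policy that always takes action $1$, we obtain

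$$\limsup_tE^\theta_t\ge(1-\epsilon)\sum_{i=0}^{N-1}\gamma^i\Big(2v\big(L+i(L-h)\big)-3\epsilon\Big).$$

Let $N\to\infty$, $\epsilon\to0$ and $L\uparrow\ln(A\kappa)$. The right side tends to

$$2v\ln(A\kappa)\sum_{i\ge0}(i+1)\gamma^i=2H^2v\ln(A\kappa).$$

Since $A\kappa$ equals $A/2$ or $A-1$, both parts follow. ∎

## Appendix C. Proof of Theorems 4.6 and 4.7

All counterexamples in this appendix have one state and two actions, with $r_t(2)=0$. Write $x_t=\theta_t(1)-\theta_t(2)$.

**Proof of Theorem 4.6.** For $A=2$, Lemma A.2 gives $U_t^2\le C\tau_t$. If $\Delta_t=o(1/t)$, choose $k_t\to\infty$ so slowly that $t^-=\lfloor t/k_t\rfloor\to\infty$ and $\Lambda(t^-,t)\to0$. Theorem B.3 then gives tracking.

For the converse, take $r_t(1)=\epsilon\sin\ell_t$. Its increments are at most $c/t$ if $\epsilon$ is small enough. Let $F(x)=x+\sinh x$, so that

$$F'(x_t)=\frac1{2\pi_t(1)\pi_t(2)},\qquad|F''|\le F'.$$

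The increment $x_{t+1}-x_t=2\eta_tX_t(1)$ is $O(\eta_t)$ and has conditional second moment $O(\eta_t^2\pi_t(1)\pi_t(2))$. Since $\|b_t\|\to0$, Taylor's formula and (1) give

$$\mathbb E_t\big[F(x_{t+1})-F(x_t)\big]=\eta_t\big(r_t(1)+o(1)\big).$$

By Lemma A.2, the conditional variance is eventually at most $C\eta_t^2F'(x_t)\le C'\eta_t^2\tau_t$, with deterministic constants. As $\sum_t\eta_t^2/\tau_t<\infty$, martingale convergence and Kronecker's lemma give

$$F(x_t)=\sum_{i<t}\eta_ir_i(1)+o(\tau_t)=\frac{\epsilon\tau_t}2(\sin\ell_t-\cos\ell_t)+o(\tau_t).$$

Along times with $(\sin\ell_t,\cos\ell_t)\to(1/2,\sqrt3/2)$, we get $x_t\to-\infty$ and $E^\theta_t\to H\epsilon/2$. ∎

**Proof of Theorem 4.7.** Suppose $\alpha_t\ln t\to\infty$. Then $U_t=t^{o(1)}$ by Lemma A.2. We may assume $p'<1$. Theorem B.3 with $t^-=t-\lceil t^{(p+p')/2}\rceil$ gives tracking.

Conversely, suppose there is $\vartheta>0$ with $\alpha_T\ln T\le\vartheta$ for infinitely many $T$. Keep a sequence of large such $T$, each at least four times the previous one. Put $c=\min\{1/(4\vartheta),(1-p)/2\}$.

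Let $r_t(1)=-1$, except that from each time $2T$ it rises linearly to $1$ in $\lceil T^{p+c/4}\rceil$ steps and then returns at the same speed. The increments are $O(t^{-p-c/4})$.

Suppose $E_t^\theta\to0$ on a sample path. Then $\pi_t(1)\le1/2$ on $[T,2T]$ for large $T$. Whenever $x_t\ge-c\ln T$ on this interval, we have $\pi_t(1)\ge T^{-c}/2$ and $b_t(1)\le1/2$. By (1), $g_t(1)\le-T^{-c}/8$ at such times.

The interval has clock length of order $T^{1-p}$, so (4) forces $x_t<-c\ln T$ somewhere in it. Applying (4) from the last such time gives $x_{2T}\le-(c-o(1))\ln T$.

The rise of the reward has clock length $O(T^{c/4})$. As long as $x_t\le-(c/2)\ln T$, we have $|g_t(1)|\le CT^{-c/2}$. By (4), $x_t$ cannot reach this level during the rise. At the top of the rise, therefore, $E_t^\theta\to H$, a contradiction.

For the last claim, take $r_t(1)=\sin\tau_t$, whose increments are $O(t^{-p})$. Tracking would require $x_t\to+\infty$ at the maxima and $x_t\to-\infty$ at the minima. But Lemma A.2 shows that $x_t$ changes by $O(1)$ in each half-period. ∎

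## Appendix D. Proof of Preliminary Lemmas

**Proof of Lemma A.1.** Replace $Y_i$ by zero on the $\mathcal F_i$-measurable event where the moment bound fails. This changes only finitely many terms.

For (a), fix $t$ with $\eta_t\le1$ and let $\lambda=\pm\eta_t^{-1/2}$. For $i\ge t$, the inequality $e^x\le1+x+x^2e^{|x|}$ gives

$$\mathbb E_ie^{\lambda\eta_iY_i}\le\exp(\lambda\eta_i\mathbb E_iY_i+C\eta_im_i).$$

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2t^{-2}$, for all $u\ge t$,

$$\Big|\sum_{i=t}^{u-1}\eta_i(Y_i-\mathbb E_iY_i)\Big|\le\sqrt{\eta_t}\Big(2\ln t+C\sum_{i=t}^{u-1}\eta_im_i\Big).$$

The Borel–Cantelli lemma proves (a). Part (b) follows from martingale convergence and Kronecker's lemma, because $\sum_{t\ge2}\eta_t^2/\ln^2t<\infty$ for $p\ge1/2$. ∎

**Proof of Lemma A.2.** Fix $(s,a)$ and omit $s$. Put $B=R+2C_\omega$ and $B'=2B+2$. On a visit to $s$ we have $|\delta_t-b_t(a_t)|\le B$. Hence $-X_t(a)\le Y_t$, where

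$$Y_t=\chi_t\Big[\pi_t(a)\big(B+b_t(a_t)\big)+\big(B-\min\{b_t(a),B'\}\big)\mathbf 1\{a_t=a\}\Big].$$

Take $t$ so large that $\alpha_t\le1/4$ and $\alpha_t\ln A\le1$. On $\{a_t=a\}$ the variable $Y_t$ is bounded, since $\pi_t(a)b_t(a)\le1$. Also $\sum_j\pi_t(j)(B+b_t(j))^2e^{b_t(j)}\le C$, since $e^{b_t(j)}=\pi_t(j)^{-\alpha_t}$. So Lemma A.1 applies with $m_t=\chi_t\pi_t(a)$. Moreover,

$$\mathbb E_tY_t+m_t\le m_t\big(B'-b_t(a)\big)^+.$$

Taking $\zeta=1$, we obtain a time $t_0$ such that, for all $u\ge t\ge t_0$,

$$\theta_t(a)-\theta_u(a)\le1+\sum_{i=t}^{u-1}\eta_i\pi_i(a)\big(B'-b_i(a)\big)^+.\tag{12}$$

Increase $t_0$ so that $B'\eta_{t_0}\le1$. Some other logit is at least $-\theta_i(a)/(A-1)$, so $\pi_i(a)\le\exp(A\theta_i(a)/(A-1))$.

Let $z$ be either $\frac{A-1}A\ln\tau_u$ or, if $\alpha_u>0$, $B'/\alpha_u$. For large $u$ we have $\theta_{t_0}(a)\ge-z$. Let $t$ be the last time in $[t_0,u]$ with $\theta_t(a)\ge-z$. For $t<i\le u$, the first choice of $z$ gives $\pi_i(a)\le1/\tau_u$, and the second gives $b_i(a)\ge B'$. In both cases (12) yields $-\theta_u(a)\le z+2+B'$.

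This proves the displayed bound. The remaining claims follow because the logits sum to zero. ∎

**Proof of Lemma A.3.** Let $h_i=(I-\gamma P_{\pi_i})^{-1}\mathbf e_s$. Then $\|h_i\|\le H$, and $\|h_{i+1}-h_i\|=O(\eta_i)$ by Lemma A.2. The sampling rule gives

$$\chi_i(s)-\nu_{\pi_i}(s)=h_i(s_i)-\mathbb E_ih_i(s_{i+1}).$$

Lemma A.1(a), with $m_i=1$, controls the error of replacing $\mathbb E_ih_i(s_{i+1})$ by $h_i(s_{i+1})$. Summation by parts bounds what remains:

$$\sum_{i=t}^{u-1}\eta_i\big(h_i(s_i)-h_i(s_{i+1})\big)=O\big(\eta_t(1+\tau_u-\tau_t)\big).\qquad∎$$

**Proof of Lemma A.4.** The projection multiplies a vector by a number in $(0,1]$. So for large $t$,

$$|\omega_{t+1}(s)|\le\big(1-\beta\eta_t\chi_t(s)\big)|\omega_t(s)|+\beta\eta_t\chi_t(s)\big(R+\gamma\|\omega_t\|+b_t(s_t,a_t)\big).$$

Consider windows of fixed clock length $L$. On them, $\sum\eta_ib_i(s_i,a_i)\to0$ by Lemma A.1(a), and $\sum\eta_i\chi_i(s)\ge\underline\nu L-o(1)$ by Lemma A.3. Hence $M=\limsup_t\|\omega_t\|$ satisfies

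$$M\le C_\omega e^{-\beta\underline\nu L}+R+\gamma M.$$

Letting $L\to\infty$ gives $M\le RH$. By Assumption 4.2, the projection is eventually inactive.

The increments of $\pi_t$ and $\omega_t$ are $O(\eta_t)$, so the Arzelà–Ascoli theorem provides a convergent subsequence. At state $s$, the conditional means of the increments of $\omega_t(s)$ and $\pi_t(\cdot|s)$ are, respectively,

$$\beta\eta_t\chi_t(s)\big(\bar q_t(s)-\omega_t(s)+o(1)\big)\quad\text{and}\quad\eta_t\chi_t(s)\big(\Sigma_{t,s}^2\,q_t(s,\cdot)+o(1)\big).$$

Here we used $\sum_a\pi_t(a|s)b_t(s,a)\to0$.

On bounded clock windows, the martingale parts vanish by Lemma A.1(a), and the reward converges uniformly to $r$ by Assumption 4.3. By Lemma A.3, the measures with mass $\eta_i\chi_i(s)$ at $\tau_i-\tau_{t_n}$ converge weakly on these windows to $\nu_{\pi(x)}(s)\,dx$. Passing to the limit in the summed increments gives (2). ∎

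**Proof of Lemma A.5.** Consider any limit from Lemma A.4. Write $\nu=\nu_\pi$, $d=\bar q-\omega$ and $y(s)=\nu(s)d(s)$. Then $\dot\omega=\beta y$ and

$$\dot{\bar q}(s)=\nu(s)\|\Sigma_sq_s\|_2^2+\beta\gamma(P_\pi y)(s).\tag{13}$$

In particular, $\dot d\ge\beta(\gamma P_\pi y-y)$.

Since $\|\Sigma_sz\|_1\le\|z\|$ for all $z$, and $\|q\|\le RH$, we have $\|\dot\pi_s\|_1\le RH$. Differentiating the definition of $\nu$ gives $\dot\nu^\top=\gamma\nu^\top\dot P_\pi(I-\gamma P_\pi)^{-1}$. Therefore

$$|\dot\nu(s)/\nu(s)|\le k:=RH^2/\underline\nu.$$

By Assumption 4.2, we can choose $\zeta>0$ with $\beta\underline\nu(1-\gamma-\zeta)>k$.

We claim that $y\ge0$. Otherwise, let $-m<0$ be its infimum over all states and all real times. Wherever $y(s)\le-(1-\zeta)m$,

$$\dot y(s)\ge m\big(\beta\underline\nu(1-\gamma-\zeta)-k\big)>0.$$

Followed backward in time from such a point, $y(s)$ decreases without bound. This contradiction proves the claim.

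Thus $\omega\le\bar q$ and $\omega$ is nondecreasing. By (13), $\bar q$ is also nondecreasing, so (2) implies that $\omega$ at time $L$ is at least $\bar q$ at time $0$ minus $2RHe^{-\beta\underline\nu L}$.

Finally, suppose that $\sum_s\omega(s)$ does not increase over $[0,1]$. Then $y=0$ and $\bar q=\omega$ is constant on this interval, so (13) gives $\Sigma_sq_s=0$. Every action in the support of $\pi_s$ therefore has $q(s,a)=\omega(s)$. Hence $\omega=V_r^\sigma$ for any deterministic policy $\sigma$ that uses such actions.

If the first inequality of (1), or any of (2)–(4) in the lemma, failed along a sequence $t_n\to\infty$, Lemma A.4 would produce a limit contradicting one of these facts. The second inequality of (1) follows from the first, because

$$V^{\pi_t}_{r_t}-\omega_t=(I-\gamma P_{\pi_t})^{-1}(\bar q_t-\omega_t).\qquad∎$$
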